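# Tight Approximation Thresholds for Temporal-Difference Control with Non-Markovian Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) control with aggregated states seeks action values that are consistent with the data generated by their own greedy policy. Dong, Van Roy and Zhou left open whether such a fixed point can be computed efficiently. We determine how closely it can be approached.

Let $\Delta$ bound the variation of true values within an aggregated state, and let $\kappa=\gamma(1-\lambda)/(1-\gamma\lambda)$. If the bound holds for all policies, a polynomial-time model-free algorithm reaches any SARSA($\lambda$) residual above $\kappa\Delta$. Reaching $c\kappa\Delta$ is PPAD-hard for every $\gamma$ and every $\lambda<1$, with an absolute constant $c$. As $\gamma\to1$ the threshold is exactly $\Delta$, for both computation and samples. If the bound holds only for the optimal action values, the long-horizon threshold of Q-learning remains $\Delta$ when the model is known. For a learner with $S$ aggregated states it rises to $\tilde\Theta(\Delta\sqrt S)$.

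**Keywords:** state aggregation, non-MDP, temporal-difference learning, hardness of approximation, sample complexity.

## 1 Introduction

A reinforcement learning agent in a large environment has to treat many different situations alike. The simplest way is to group them into a few *cells* and to run SARSA or Q-learning on the cells. The resulting process is rarely Markovian. For a fixed behavior, TD learning solves a *surrogate* Markov decision process (MDP), in which the members of each cell are weighted by how often they are visited [25, 11, 16]. In control, the behavior depends on the learned values in turn. The target of the algorithm is therefore a fixed point.

Such fixed points exist [2, 20]. Van Roy [27] showed that their policies lose, per step, an amount of the order of the *distortion*, which is the variation of true values within a cell. Other weightings can lose an additional factor of the horizon.

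Much less is known about reaching a fixed point. Convergence has been proved when the policy responds weakly to the values [21, 17]. Other results show that the iterates stay bounded [10, 18]. Dong, Van Roy and Zhou [5, Section 2.4] obtain a loss of the same order as Van Roy's by optimism. They point out that it is unknown whether a tractable algorithm can find the fixed point itself.

A learner can only satisfy the fixed-point equation up to some *residual*, and a residual comparable to the distortion preserves Van Roy's guarantee up to a constant. Hardness at some small accuracy would therefore leave the main issue unresolved. We ask for the smallest residual that can be reached at polynomial cost.

**Contributions.** We give algorithms and matching lower bounds. Here $S$ is the number of cells and $\kappa$ is the contraction modulus of TD($\lambda$).

| Distortion $\Delta$ holds for | Equation | Resource | Threshold residual |
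|---|---|---|---|
| all policies | SARSA($\lambda$) | time | $\Theta(\kappa\Delta)$, uniformly in $\gamma,\lambda$ |
| all policies | SARSA($\lambda$) | time or episodes | exactly $\Delta$ as $\gamma\to1$ |
| $Q^*$ only | Q-learning | time, known model | exactly $\Delta$ as $\gamma\to1$ |
| $Q^*$ only | Q-learning | episodes | $\tilde\Theta(\Delta\sqrt S)$ for long horizons |

The question of [5], in Van Roy's formulation, receives a negative answer unless PPAD is tractable (Corollary 6).

Section 2 defines the problem and Section 3 motivates it. Section 4 introduces the tools. Section 5 states the results, and Section 6 discusses them. Proofs and lemmas are in Appendices A and B.

## 2 Preliminaries

### 2.1 Environment and Aggregation

An environment has a finite, possibly huge, set $\mathcal X$ of ground states, which may encode histories. It has $A$ actions, an initial distribution $\nu$, and a kernel $P(r,x'\mid x,a)$. A map $\phi$ partitions $\mathcal X$ into $S$ cells. We write $s_t=\phi(x_t)$. Unless stated otherwise, a policy $\pi(a\mid s)$ depends only on the cell. It is *$\eta$-soft* if all its probabilities are at least $\eta/A$. We fix $\eta\in(0,1/4]$.

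**Assumption 1 (Discounting and rewards).** Rewards lie in $[-1,1]$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

The functions $V^\pi,Q^\pi,V^*,Q^*$ are the usual discounted values of the ground MDP. The occupancy of $\pi$ is $\mu_\pi(x)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(x_t=x)$.

**Assumption 2 (Every cell is visited).** There is a known $\rho>0$ such that $\mu_\pi(s)\ge\rho$ for every cell $s$ and every $\eta$-soft $\pi$.

This assumption removes exploration as a source of difficulty. All our hard instances have $\rho=\Omega(\gamma\eta/(SH))$.

We use two measures of distortion:
$$
\Delta_V=\sup_\pi\max_{\phi(x)=\phi(x')}|V^\pi(x)-V^\pi(x')|,\qquad
\Delta_*=\max_{a,\ \phi(x)=\phi(x')}|Q^*(x,a)-Q^*(x',a)|.
$$

A *planner* receives the ground MDP and $\phi$ as explicit rational tables. A *learner* runs episodes that start from $\nu$ and end after each step with probability $1-\gamma$. It observes only cells and rewards, and may choose its actions in any adaptive way.

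### 2.2 Approximate Fixed Points

The on-policy *stochastic inverse* of $\phi$ is $B_\pi(x\mid s)=\mu_\pi(x)/\mu_\pi(s)$ for $x\in s$. Given $\lambda\in[0,1]$ and a function $v$ on cells, the TD target is
$$
y(s,a)=\mathbb E\Big[\sum_{t\ge0}(\gamma\lambda)^t\big(r_t+\gamma(1-\lambda)v(s_{t+1})\big)\Big].
$$
The expectation is over the unterminated process with $x_0\sim B_\pi(\cdot\mid s)$, $a_0=a$, and later actions drawn from $\pi$. For a table $q(s,a)$, we consider two backups:

- **SARSA($\lambda$)** uses $v(s)=\sum_a\pi(a\mid s)q(s,a)$.
- **Q-learning** uses $\lambda=0$ and $v(s)=\max_a q(s,a)$. The map $q\mapsto y$ is then the Bellman optimality operator of the surrogate MDP obtained by averaging $P$ with $B_\pi$.

A *pair* $(q,\pi)$ consists of a table and an $\eta$-greedy policy. That is, $\pi=\eta/A+(1-\eta)p$, where $p(\cdot\mid s)$ is any distribution on $\arg\max_a q(s,a)$. The *residual* of the pair is $\|y-q\|_\infty$.

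For fixed $\pi$, the map $q\mapsto y$ is a contraction with modulus
$$
\kappa=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},
$$
as in [26]. Its fixed point is continuous in $\pi$, so Kakutani's theorem gives a pair of residual zero.

## 3 Motivation for Approximate Fixed Points

**Why distortion is the right scale.** A Q-learning pair of residual $\varepsilon$ loses at most $\Delta_*+2\varepsilon$ per step, apart from the cost of exploration (Lemma 10). Thus the guarantee stays within a constant of that of an exact fixed point as long as $\varepsilon=O(\Delta_*)$.

**How bootstrapping couples decisions.** Suppose that both actions at a cell $W$ lead to a cell $R$. One reaches a ground state of value $\Delta/2$, and the other a ground state of value $-\Delta/2$. Immediate rewards cancel this difference. Suppose also that one action at a third cell $D$ reaches a ground state of value zero in $R$.

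A Monte Carlo estimate at $D$ does not depend on the behavior at $W$. A bootstrapped estimate uses the average value of $R$, which does. The action at $W$ can therefore decide which action looks best at $D$, even when all actions are equally good. We call a cell used like $R$ a *register*. Our first three theorems measure the strength of this coupling.

## 4 Key Elements

### 4.1 Averaging with the Stochastic Inverse

Let $\tau$ be an independent random time with $\Pr(\tau=t)=(1-\gamma\lambda)(\gamma\lambda)^{t-1}$ for $t\ge1$. Lemma 7 gives
$$
y(s,a)=\mathbb E\big[Q^\pi(x_0,a)+\kappa\big(v(s_\tau)-V^\pi(x_\tau)\big)\big].\tag{1}
$$
For $\lambda=0$ this is the comparison between averaged and surrogate action values used by Hutter [11] and by Majeed and Hutter [16]. It requires no Markov property of the cells.

### 4.2 Potential Environments

For $\Psi:\mathcal X\to[-\Delta/2,\Delta/2]$, use the shaping rewards $r=\Psi(x)-\gamma\Psi(x')$ of [19]. Returns telescope, so $Q^\pi(x,a)=Q^*(x,a)=\Psi(x)$ for every policy. Both distortions are at most $\Delta$, and (1) becomes
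$$
y(s,a)=\mathbb E\big[\Psi(x_0)+\kappa\big(v(s_\tau)-\Psi(x_\tau)\big)\big].\tag{2}
$$

### 4.3 Games

Our lower bounds use $k$-player games with actions $\pm1$ and payoffs in $[0,1]$. A mixed profile is described by its mean actions $z\in[-1,1]^k$. Let $\alpha_i(z)$ be player $i$'s payoff for $+1$ minus its payoff for $-1$. A profile is an *$\epsilon_0$-equilibrium* if no player gains more than $\epsilon_0$ by deviating. It suffices that every player with $|\alpha_i(z)|>\epsilon_0$ plays $\operatorname{sign}\alpha_i(z)$ with probability at least $1-\epsilon_0$.

There is an absolute constant $\epsilon_0\in(0,1)$ for which the following published results hold.

- **(G1)** Finding an $\epsilon_0$-equilibrium of a two-action polymatrix game of degree at most three is PPAD-hard [23]; see [3] for explicit constants. In such a game $\alpha_i(z)=c_i+\sum_{j\sim i}c_{ij}z_j$, with all coefficients in $[-1,1]$.
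- **(G2)** A randomized algorithm that finds an $\epsilon_0$-equilibrium of every two-action $k$-player game with probability at least $1/2$ needs $2^{\Omega(k)}$ payoff queries [22, Corollary 1.9].

The success probability in (G2) is immaterial after halving $\epsilon_0$, because a candidate can be tested with $\mathrm{poly}(k)$ queries.

## 5 Main Results

All lower bounds use two actions. In the PPAD-hardness statements, $\gamma,\lambda,\eta,\Delta$ are fixed rationals. Sample lower bounds apply to learners with unlimited computation and success probability $2/3$.

### 5.1 Aggregations That Are Uniform for All Policies

**Theorem 1 (Above the threshold).** *For every $\lambda\in[0,1]$ and $\xi,\delta\in(0,1)$, a learner can find, with probability $1-\delta$, a SARSA($\lambda$) pair of residual at most*
$$\kappa\Delta_V+\xi.$$
*Its number of episodes and expected running time are polynomial in $S,A,H,1/\rho,1/\eta,1/\xi$ and $\log(1/\delta)$.*

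*Proof.* See Appendix A.1.

The algorithm uses neither $\lambda$ nor $\Delta_V$, so one output meets the bound for all $\lambda$. The next theorem shows that the dependence on each of $\gamma$, $\lambda$ and $\Delta$ is optimal.

**Theorem 2 (Every discount and trace parameter).** *There is an absolute constant $c>0$ with the following property. For all $\gamma\in(0,1)$, $\lambda\in[0,1)$ and $\Delta\in(0,1]$, finding a SARSA($\lambda$) pair of residual at most $c\kappa\Delta$ is PPAD-hard, even if $\Delta_V,\Delta_*\le\Delta$. The same holds for Q-learning, where $\kappa=\gamma$.*

*Proof.* See Appendix A.2.

For long horizons, even the leading constant in Theorem 1 is optimal.

**Theorem 3 (Sharp threshold).** *For all $\lambda\in[0,1)$ and $\sigma\in(0,1)$ there are $H_0,c'>0$ with the following property. Let $H\ge H_0$ and $\Delta\in(0,1]$. On environments with $\Delta_V,\Delta_*\le\Delta$, finding a SARSA($\lambda$) pair of residual at most $(1-\sigma)\Delta$*

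1. *is PPAD-hard, and*
2. *requires $2^{c'\min\{S,H\}}$ episodes on some environment with at most $S$ cells, for all sufficiently large $S$.*

*The same holds for Q-learning.*

*Proof.* See Appendix A.3.

### 5.2 Aggregations That Are Uniform Only for $Q^*$

The classical guarantees for aggregation assume only that $\Delta_*$ is small. Under this weaker promise, planning and learning have different thresholds.

**Theorem 4 (Upper bounds).** *Suppose that a bound $\Delta\ge\Delta_*$ is known.*

1. *A planner can find a Q-learning pair of residual at most $(1+\gamma)\Delta/2$ in polynomial time.*
2. *For $\xi,\delta\in(0,1)$, a learner can find, with probability $1-\delta$, a Q-learning pair of residual*
$$O\Big((\Delta+\xi)\sqrt{S\log(2H/\xi)}\Big).$$
*Its number of episodes is polynomial in the parameters listed in Theorem 1.*

*Proof.* See Appendix A.4.

By Theorem 3, part 1 is sharp as $\gamma\to1$. The factor $\sqrt S$ in part 2 is also necessary.

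**Theorem 5 (Learning costs a factor $\sqrt S$).** *There are absolute constants $c,C>0$ with the following property. Let $C\le k\le n$, $0<\Delta\le n^{-1/2}$ and $H\ge Cn^{3/2}$. On environments with at most $4n+2$ cells and $\Delta_*\le\Delta$, finding a Q-learning pair of residual at most*
$$c\,\Delta\sqrt{n/k}$$
*requires $2^{ck}$ episodes in the worst case.*

*Proof.* See Appendix A.5.

For example, take $k=\lceil\log^2n\rceil$, $\Delta=n^{-1/2}$ and $H=Cn^{3/2}$. A residual of order $\Delta\sqrt S/\log S$ then needs superpolynomially many episodes. Polynomially many suffice for order $\Delta\sqrt{S\log S}$.

### 5.3 Invariant Distributions

The formulation in [2, 27] uses a continuing MDP and a table $v$ of cell values. The policy at a ground state $x$ is greedy or Boltzmann with respect to the lookahead $\mathbb E[r+\gamma v(\phi(x'))\mid x,a]$. The value $v(s)$ should equal the average lookahead in $s$ under the policy and its invariant distribution.

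**Corollary 6.** *There is an absolute constant $c>0$ such that, for all $\gamma\in(0,1)$ and $\Delta\in(0,1]$, satisfying these equations to within $c\Delta$ is PPAD-hard on environments of distortion at most $\Delta$. This holds for greedy policies with randomized ties and for Boltzmann policies of temperature at most $c\gamma\Delta$. It holds even if the process restarts with probability $1/2$ at every step.*

*Proof.* See Appendix A.6.

## 6 Discussion, Outlook and Conclusion

**Versus convergence analyses.** The results in [10, 17, 18, 21] concern particular iterations. Our lower bounds concern the equation being solved, so they apply whatever step sizes, replay scheme or target tables are used.

**Versus Monte Carlo policy improvement.** The algorithm of Theorem 1 is a coordinate version of the small-step methods of Jaakkola, Singh and Jordan [12] and Kakade and Langford [14]. Russo [24] studies the returns of policy gradient methods under aggregation. Pendrith and McGarity [9] use a game-theoretic view to show that Monte Carlo and TD equilibria differ in non-Markovian domains. Our results show that Monte Carlo improvement is also an essentially optimal way to approximate the bootstrapped equation.

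**Versus misspecified linear models.** Approximation error can be amplified by the square root of the dimension for general linear features [6, 15]. Theorem 5 uses the same near-orthogonality phenomenon. For aggregation, this amplification is absent from regret bounds [4, 5], yet it is unavoidable for the residual. Theorem 4(2) uses a standard elimination and determinant argument [8, 13].

### 6.1 Outlook

**Constants and short horizons.** For fixed $\gamma$, Theorems 1 and 2 match only up to an absolute constant. Theorem 5 needs a horizon of order $S^{3/2}$, and we have not determined the learning threshold for shorter horizons.

**Computation.** The learner in Theorem 4(2) uses exhaustive search. We do not know whether its guarantee is attainable in polynomial time.

**Other models.** We use the maximum norm, and our learners see only cells and rewards. Averaged residuals and richer observations remain to be studied.

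### 6.2 Conclusion

The efficiently attainable residual of TD control is the all-policy distortion multiplied by the weight $\kappa$ placed on bootstrapped values. When only optimal values are uniform and the horizon is long, learning costs a further factor of about $\sqrt S$ that planning does not.

## A Omitted Proofs

The lower bounds use two facts about a pair of residual at most $\varepsilon$, valid for either backup.

- If actions have no effect in $s$, then $y(s,\cdot)$ is a constant $y(s)$ and $|v(s)-y(s)|\le\varepsilon$.
- If $y(s,b)-y(s,-b)>2\varepsilon$, then $b$ is the only greedy action, so $\pi(b\mid s)\ge7/8$.

Some environments are described by scripts. The ground state records the position in the script and all variables needed to continue it. The *sink* is an absorbing state of zero reward and zero potential in a cell $O$.

### A.1 Proof of Theorem 1

Let $\bar q_\pi(s,a)=\sum_xB_\pi(x\mid s)Q^\pi(x,a)$ and $N=\lceil64H^2/(\rho\xi)\rceil$. Maintain $\pi=\eta/A+(1-\eta)p$, where the entries of $p$ are multiples of $1/N$. Repeat the following.

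1. Compute $\hat q$ with $\|\hat q-\bar q_\pi\|_\infty\le\xi/16$, using Lemma 8.
2. If $p(a\mid s)>0$ and $\hat q(s,a')>\hat q(s,a)+\xi/4$ for some $s,a,a'$, move mass $1/N$ in $p(\cdot\mid s)$ from $a$ to $a'$.
3. Otherwise, raise every entry $\hat q(s,a)$ with $p(a\mid s)>0$ to $\max_{a'}\hat q(s,a')$. Output the resulting table $q$ with $\pi$.

**Accuracy.** The output is a pair, and $\|q-\bar q_\pi\|_\infty\le\xi/2$. The $\pi$-average of $\bar q_\pi(s,\cdot)$ is the $B_\pi$-average of $V^\pi$ in $s$. Hence $|v(\phi(x))-V^\pi(x)|\le\Delta_V+\xi/2$ for every $x$. By (1), the residual is at most $\xi/2+\kappa(\Delta_V+\xi/2)\le\kappa\Delta_V+\xi$.

**Termination.** A move from $\pi$ to $\pi'$ shifts probability $h=(1-\eta)/N$, and its true gap $\bar q_\pi(s,a')-\bar q_\pi(s,a)$ is at least $\xi/8$. Coupled trajectories differ by time $t$ with probability at most $th$, so $\|\mu_{\pi'}-\mu_\pi\|_1\le2hH$. The performance difference identity [14] gives
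$$
\begin{aligned}
V^{\pi'}(\nu)-V^\pi(\nu)&=Hh\sum_{x\in s}\mu_{\pi'}(x)\big(Q^\pi(x,a')-Q^\pi(x,a)\big)\\
&\ge Hh\big(\rho\xi/8-4hH^2\big)\ge Hh\rho\xi/16.
\end{aligned}
$$
Values lie in $[-H,H]$, so there are at most $32/(h\rho\xi)$ moves. A union bound over the estimates completes the proof. ∎

### A.2 Proof of Theorem 2

**Construction.** Given a game from (G1), we build a potential environment. Its cells are $O$, singletons $D_i$, and registers $R_{i,b}$ for $b=\pm1$. Besides the sink, $O$ contains start states $e_i$. The initial state is uniform over the $2k$ states $D_i,e_i$, all of potential zero.

After action $a$ at $D_j$, one of four slots is chosen uniformly.

- One slot leads to $R_{j,a}$ with potential zero.
- Each neighbor $i$ of $j$ has a slot. It draws a fair sign $b$ and leads to $R_{i,b}$ with potential $b\,c_{ij}a\,\Delta/2$.
- Unused slots lead to the sink.

From $e_i$, with probability $1/4$, the process draws a fair sign $b$ and enters $R_{i,b}$ with potential $b(1-\eta)c_i\Delta/2$. Otherwise it enters the sink. A ground state in a register persists with probability $\lambda$ and otherwise moves to the sink. Actions matter only at the $D_j$. The instance has $O(k)$ ground states, and we may take $\rho=\gamma/(16kH)$.

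**Register contents.** Take a pair of residual at most $\varepsilon=\epsilon_0\kappa\Delta/400$. Let $z_j$ be the mean of $p(\cdot\mid D_j)$, so the mean action at $D_j$ is $(1-\eta)z_j$.

All entries into a register occur at time one and have the same duration law. Thus $B_\pi$ is proportional to the entry probabilities. In units of $1/(16k)$, the register $R_{i,b}$ receives mass one from each neighbor, one from $e_i$, and $2\pi(b\mid D_i)$ from $D_i$. The total $w_{i,b}$ lies in $[1,6]$, and the mean potential is
$$
\psi_{i,b}=\frac{b(1-\eta)\alpha_i(z)\Delta}{2w_{i,b}}.\tag{3}
$$

**Register values.** Put $\theta=(1-\gamma\lambda)/(1-\gamma\lambda^2)$. Then $1/2\le\theta\le1$, since
$$2(1-\gamma\lambda)-(1-\gamma\lambda^2)=1-\gamma+\gamma(1-\lambda)^2\ge0.$$
A register occupied at time one is still occupied at time $\tau$ with probability $\theta$. For time zero the probability is $\lambda\theta$. Let
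$$\omega=\kappa\lambda\theta=\frac{\gamma\lambda(1-\lambda)}{1-\gamma\lambda^2}\le\frac{\lambda}{1+\lambda}\le\frac12.$$
By (2),
$$y(R_{i,b})=(1-\omega)\psi_{i,b}+\omega\,v(R_{i,b})+(\kappa-\omega)v(O).$$
Subtracting the two equations shows that $f_i=v(R_{i,+})-v(R_{i,-})$ is within $4\varepsilon$ of $\psi_{i,+}-\psi_{i,-}$.

**Decisions.** In a neighbor's slot, the action does not affect the law of the cells, and the potential has mean zero at every time. Only the first slot distinguishes the actions, so
$$y(D_i,+)-y(D_i,-)=\kappa\theta f_i/4.$$
If $\alpha_i(z)>\epsilon_0$, then (3) gives $\psi_{i,+}-\psi_{i,-}\ge\epsilon_0\Delta/8$. The target gap is therefore at least $\epsilon_0\kappa\Delta/64-\varepsilon>2\varepsilon$, and $z_i=1$. Symmetrically, $\alpha_i(z)<-\epsilon_0$ forces $z_i=-1$. Hence $z$ is an $\epsilon_0$-equilibrium. ∎

### A.3 Proof of Theorem 3

We connect registers in chains. Each link adds a bias of almost $\Delta$, of which the permitted residual can absorb only $(1-\sigma)\Delta$.

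**Parameters.** Consider a $k$-player game in which each player depends on at most $d$ others and affects at most $d$ others. Take $J$ from Lemma 9 with tolerance $\sigma/4$. Set
$$m=\Big\lceil\frac{8(1+J)}{(1-\lambda)\sigma}\Big\rceil,\qquad \zeta=\frac{\sigma}{160m}.$$
Choose positive integers $L,N$ with $\lambda^L+4L/N\le\zeta$. These parameters depend only on $\lambda$ and $\sigma$.

**Construction.** We build a potential environment with cells $O$, $D_i$ and $R_{i,l,b}$, where $1\le l\le m$ and $b=\pm1$. Write $R_{i,m+1,b}=O$. An episode runs one of the following $2k$ scripts and then enters the sink.

- *Read $i$*, with probability $d/(k(d+1))$. Visit $D_i$. After action $a$, visit $R_{i,1,a}$ once. Both potentials are zero.
- *Write $i$*, with probability $1/(k(d+1))$. For each other player $j$ on whom $i$ depends, visit $D_j$ exactly $J$ times with potential zero. From these actions compute the sign $g_i$ of Lemma 9. Then run $dN^l$ blocks of level $l$, for each $l=1,\dots,m$.

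A block of level $l$ draws a fresh fair sign $b$. It makes one *leading* visit to $R_{i,l,b}$ with potential $bg_i\Delta/2$. It then makes $L$ visits to $R_{i,l+1,b}$ with potential $-bg_i\Delta/2$.

All scripts have length at most $T=O(d)$. Also $1-\kappa\le1/((1-\lambda)H)$. So there is $C=C(\lambda,\sigma)$ such that $H\ge Cd$ implies
$$\gamma^T\ge\tfrac12,\qquad \kappa^m\ge\tfrac12,\qquad\kappa\ge1-\sigma/4.$$

**Weights.** Count expected visits in units of $1/(k(d+1))$. A register of level $l$ receives $dN^l/2$ leading visits. Its other visits number $dLN^{l-1}/2$ if $l\ge2$, and at most $d$ if $l=1$. Discounting changes ratios by at most a factor of two. Hence leading visits have $B_\pi$-probability at least $1-4L/N$.

The cell $D_i$ receives $d$ read visits, all at time zero, and at most $dJ$ other visits. Read visits thus have $B_\pi$-probability $\beta_i\ge1/(1+J)$. We may take $\rho=1/(2kH)$.

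**Register equations.** Take a pair of residual at most $\varepsilon=(1-\sigma)\Delta$, and let $G_i=\mathbb E_\pi g_i$. Let $\mathcal F$ consist of $O$ and the registers. The process never leaves $\mathcal F$, and actions have no effect there. By (2),
$$\max_{\mathcal F}|v|\le\varepsilon+\Delta+\kappa\max_{\mathcal F}|v|.$$
So $v_0=(1-\kappa)v(O)$ satisfies $|v_0|\le2\Delta$.

Put $u=v-v(O)$ and $M=\max_{\mathcal F}|u|$. For $s\in\mathcal F$, equation (2) says that $u(s)+v_0$ is within $\varepsilon$ of
$$\mathbb E\big[\Psi(x_0)+\kappa\big(u(s_\tau)-\Psi(x_\tau)\big)\big].$$
The integrand is bounded by $\Delta+M$ in absolute value. At a register, with probability at least $1-\zeta$, the visit is leading and $\tau\le L$. Conditional on this event, $g_i$ still has mean $G_i$, because block times are deterministic and block signs are fresh. Therefore
$$
\Big|u(R_{i,l,b})+v_0-(1+\kappa)bG_i\tfrac\Delta2-\kappa\,u(R_{i,l+1,b})\Big|\le\varepsilon+2\zeta(\Delta+M).\tag{4}
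$$
Iterating from $u(O)=0$ gives $M\le4m\Delta+2m\zeta(\Delta+M)$. Thus $\Delta+M\le10m\Delta$, and the right side of (4) is at most $\varepsilon+\sigma\Delta/8$.

**Amplification.** Let $f_l=u(R_{i,l,+})-u(R_{i,l,-})$, so $f_{m+1}=0$. Suppose that $G_i\ge1-\sigma/4$. Then $(1+\kappa)G_i\ge2-3\sigma/4$, and (4) gives
$$f_l\ge\kappa f_{l+1}+(2-3\sigma/4)\Delta-2\varepsilon-\sigma\Delta/4=\kappa f_{l+1}+\sigma\Delta.$$
Hence $f_1\ge m\sigma\Delta/2$.

An action at $D_i$ during a write script does not affect the law of later cells, and later potentials have conditional mean zero. Only read visits contribute to the target gap:
$$
y(D_i,+)-y(D_i,-)=\beta_i\gamma(1-\lambda)f_1\ge\frac{(1-\lambda)m\sigma\Delta}{4(1+J)}\ge2\Delta>2\varepsilon.
$$
The case $G_i\le-(1-\sigma/4)$ is symmetric. Lemma 9 now turns $\pi$ into an $\epsilon_0$-equilibrium.

**Conclusion.** For part 1, use (G1) with $d=3$. The environment has $O(k)$ ground states and can be built in polynomial time.

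For part 2, use (G2) with $d=k$. There are $(2m+1)k+1$ cells and we need $H\ge Ck$, so we can choose $k=\Theta(\min\{S,H\})$. An episode of any learner can be simulated with at most $2J$ payoff queries. This proves the bound, after increasing $H_0$ if necessary. ∎

### A.4 Proof of Theorem 4

**Part 1.** Compute $Q^*$ by linear programming. Let $q^\circ(s,a)$ be the midpoint of the range of $Q^*(\cdot,a)$ on $s$. Then $q^\circ$ is within $\Delta/2$ of $Q^*$, and $\max_aq^\circ$ is within $\Delta/2$ of $V^*$. Averaging the Bellman equation shows that $q^\circ$ has residual at most $(1+\gamma)\Delta/2$ in *every* surrogate MDP. Output it with any $\eta$-greedy policy.

**Part 2.** Let $\mathcal Q$ be the set of tables with entries in $\xi\mathbb Z\cap[-H,H]$. Round $q^\circ$ toward zero to obtain $q^\dagger\in\mathcal Q$. Put $b=\Delta+3\xi$ and $d=S+1$. Let $\ell$ be the least positive integer with $2^\ell>1+2\ell H^2/b^2$, and let $M=d\ell$. Then $\ell=O(\log(2H/\xi))$.

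In round $t$, do the following.

1. Choose $q_t\in\mathcal Q$ with residual at most $b$ in all previously estimated surrogates, and an $\eta$-greedy policy $\pi_t$.
2. Use Lemma 8 to estimate the rewards and the discounted transition vectors of the surrogate of $\pi_t$. Take the latter estimates $\hat P_t(\cdot\mid s,a)$ to be subprobability vectors. Make the error in the targets at most $\xi$, uniformly over $\mathcal Q$.
3. Output $(q_t,\pi_t)$ if its estimated residual is at most $(1+\sqrt{8M})b$.

When the estimates are accurate, $q^\dagger$ is always feasible in step 1, and any output meets the claimed bound. It remains to bound the number of rounds.

Suppose that one entry $(s,a)$ fails the test in $M$ rounds, and renumber these rounds $1,\dots,M$. Define vectors in $\mathbb R^d$ by
$$f_t=\big(\hat P_t(\cdot\mid s,a),-1\big),\qquad \theta_t=\big(v_t-v^\dagger,\ q_t(s,a)-q^\dagger(s,a)\big).$$
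Then $\|f_t\|^2\le2$ and $\|\theta_t\|^2\le4dH^2$. Comparing the signed residuals of $q_t$ and $q^\dagger$ gives
$$|\langle f_l,\theta_t\rangle|\le2b\quad(l<t),\qquad|\langle f_t,\theta_t\rangle|>\sqrt{8M}\,b.$$
For $\Sigma_t=(b/H)^2I+\sum_{l<t}f_lf_l^\top$, we have $\theta_t^\top\Sigma_t\theta_t\le8Mb^2$. Cauchy–Schwarz gives $f_t^\top\Sigma_t^{-1}f_t>1$, so each of these rounds at least doubles the determinant. Bounding the determinant through the trace,
$$2^M\le\frac{\det\Sigma_{M+1}}{\det\Sigma_1}\le\Big(1+\frac{2\ell H^2}{b^2}\Big)^d<2^M,$$
a contradiction. The algorithm stops within $SAM$ rounds, and a union bound covers the estimates. ∎

### A.5 Proof of Theorem 5

The optimal values will depend on a secret vector that is almost invisible to the learner. We show that a pair of small residual must either have a policy correlated with this vector or solve a game.

**Construction.** Fix a $k$-player game and a secret $u\in\{\pm1\}^n$. Take $J$ from Lemma 9 with tolerance $1/2$, and assume $H\ge2(J+11)n^{3/2}$. Put
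$$h=\frac\Delta2\sqrt{\frac nk},\qquad\vartheta=\frac{1-\Delta/(4h)}{\gamma}.$$
Then $h\le1/2$, $\gamma\ge1/2$, $\vartheta>0$ and $1-\vartheta\ge1/(4\sqrt n)$.

The cells are $O$, $E$, $C_j$, $Z_{j,b}$ and $D_i$, for $j\le n$, $b=\pm1$ and $i\le k$. Every ground state carries a hidden fair sign $\chi$, drawn afresh at each step. Three kinds of cells form *excursions* from the main script.

- At $Z_{j,b}$, action $a$ earns $a\chi\Delta/4$ if $b=u_j$. Otherwise it earns $\Delta/4$ times an independent fair sign. The process stays in the cell with probability $\vartheta$, and otherwise resumes the script.
- At $C_j$, action $a$ earns $-\gamma h$ and leads to $Z_{j,a}$.
- At $E$, either action earns $-\gamma h/2$ and leads to a uniformly random $Z_{j,b}$.

The main script has three stages, followed by the sink.

1. Start excursions at $C_1,\dots,C_n$ in turn. Record the actions at these cells as $w\in\{\pm1\}^n$. Raise an *alarm* if $|\langle w,u\rangle|>\sqrt{nk}$.
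2. Visit each $D_i$ exactly $J$ times with zero reward. Compute the signs $g_1,\dots,g_k$ of Lemma 9.
3. Make one *read visit* to each $D_i$. Action $a$ earns $(a\chi-1)\Delta/4$. Draw $j$ uniformly, and start one of two excursions with equal probability:
   - Go to $E$ if $a=g_i$, and to $C_j$ otherwise.
   - Add $-\gamma h/2$ to the reward and go to $Z_{j,\,ag_iw_j}$. If the alarm was raised, use a fresh fair sign in place of $ag_iw_j$.

All rewards lie in $[-1,1]$. The times of the script's visits are independent of the actions. The expected length of the script is at most
$$n(1+4\sqrt n)+kJ+k(2+4\sqrt n)\le(J+11)n^{3/2}\le H/2.$$
So every script visit has expected discount weight at least $1/2$. Read visits have $B_\pi$-probability $\beta_i\ge1/(2J+1)$ in $D_i$, and we may take $\rho=\eta/(16H)$.

**The distortion is small.** At a read visit, let $t=\gamma hg_i\langle w,u\rangle/(4n)$ if there is no alarm, and $t=0$ otherwise. Then $|t|\le\Delta/8$. We claim that $Q^*$ is as follows.

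| Ground state | $Q^*(x,a)$ | $V^*(x)$ |
|---|---|---|
| in $Z_{j,u_j}$ | $h+(a\chi-1)\Delta/4$ | $h$ |
| in $C_j$ | $-\gamma h\,\mathbf 1\{a\ne u_j\}$ | $0$ |
| read visit | $at+(a\chi-1)\Delta/4$ | $\chi t$ |
| any other | $0$ | $0$ |

Under this table, resuming the script has expected value zero, because $\chi$ is fresh. The Bellman equation in $Z_{j,u_j}$ holds since $\gamma\vartheta h=h-\Delta/4$. At a read visit, the first excursion contributes zero. Without an alarm, the second contributes
$$\tfrac12\Big(-\frac{\gamma h}2+\gamma h\Big(\frac12+\frac{ag_i\langle w,u\rangle}{2n}\Big)\Big)=at,$$
and with an alarm it contributes zero. The remaining Bellman equations are immediate. This proves the claim and shows that $\Delta_*\le3\Delta/4$.

**A small residual solves the game.** Take a pair of residual at most $\varepsilon=h/(200(2J+1))$. Suppose that $w\sim\prod_j\pi(\cdot\mid C_j)$ raises the alarm with probability at most $1/4$. Write
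$$f_j=v(Z_{j,+})-v(Z_{j,-}),\qquad F=\frac1n\sum_j|f_j|,\qquad G_i=\mathbb E_\pi g_i.$$
At stage 2 visits, both actions have the same one-step target. Under $\pi$, the sign $g_i$, the vector $w$, the sign $\chi$ and the time of the read visit are independent. Therefore
$$
y(D_i,+)-y(D_i,-)=\frac{\gamma\beta_i}2G_i\Lambda,\tag{5}
$$
where
$$\Lambda=v(E)-\frac1n\sum_jv(C_j)+\frac1n\mathbb E\big[\mathbf 1\{\text{no alarm}\}\langle w,f\rangle\big].$$

The target at $(C_j,a)$ is $-\gamma h+\gamma v(Z_{j,a})$. The target at $E$ is $-\gamma h/2$ plus $\gamma$ times the average of $v$ over all the $Z_{j,b}$. Hence
$$v(E)-\frac1n\sum_jv(C_j)\ge\frac{\gamma(h-F)}2-2\varepsilon.\tag{6}$$

If $|f_j|>4\varepsilon$, the only greedy action at $C_j$ is $\operatorname{sign}f_j$, so $\mathbb E[w_j]f_j=(1-\eta)|f_j|\ge\frac34|f_j|$. Otherwise $\mathbb E[w_j]f_j\ge-|f_j|\ge\frac34|f_j|-7\varepsilon$. The alarm removes at most $F/4$ from the normalized expectation. Thus
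$$\frac1n\mathbb E\big[\mathbf 1\{\text{no alarm}\}\langle w,f\rangle\big]\ge\frac F2-7\varepsilon.\tag{7}$$

Adding (6) and (7) gives $\Lambda\ge h/4-9\varepsilon\ge h/8$, whatever the value of $F$. If $|G_i|\ge1/2$, the gap (5) has the sign of $G_i$ and magnitude at least $h/(64(2J+1))>2\varepsilon$. By Lemma 9, $\pi$ yields an $\epsilon_0$-equilibrium.

**The learner cannot find the secret.** Let the *reference process* be the same environment with the alarm disabled. Its observable law does not depend on $u$, since rewards at every $Z_{j,b}$ appear as independent fair signs times $\Delta/4$. Each of its episodes can be simulated with at most $2kJ$ payoff queries.

Run a learner with a budget of $N$ episodes on the reference process, and draw $u$ uniformly and independently. By Hoeffding's inequality [7], any fixed $w$ would raise the alarm with probability at most $2e^{-k/2}$. So this run can be coupled with a run on the true environment, with disagreement probability at most $2Ne^{-k/2}$. By Markov's inequality, the output policy has alarm probability above $1/4$ with probability at most $8e^{-k/2}$.

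If the learner succeeds with probability $2/3$ on every true environment, the simulation finds an $\epsilon_0$-equilibrium with probability at least $2/3-(2N+8)e^{-k/2}$. For large $k$ and $N\le e^{k/2}/20$, this is at least $1/2$, and (G2) gives $2kJN\ge2^{\Omega(k)}$. In either case $N\ge2^{\Omega(k)}$. Finally, $\varepsilon$ is an absolute constant times $\Delta\sqrt{n/k}$. ∎

### A.6 Proof of Corollary 6

Use the construction of Appendix A.2 with $\lambda=\eta=0$. Replace each transition by a restart from $\nu$ with probability $1/2$, keeping the reward rule $r=\Psi(x)-\gamma\Psi(x')$. Let $z_i$ be the mean action at the singleton $D_i$.

Invariant weights within registers are still proportional to the entry probabilities, so (3) holds. All register states have the same next-state law. Hence $f_i=v(R_{i,+})-v(R_{i,-})$ is within $2\varepsilon$ of $\psi_{i,+}-\psi_{i,-}$, where $\varepsilon$ is the permitted error.

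For $\varepsilon\le\epsilon_0\Delta/24$ and $\alpha_i(z)>\epsilon_0$, we get $f_i\ge\epsilon_0\Delta/12$. The lookahead gap at $D_i$ is $\gamma f_i/8\ge\gamma\epsilon_0\Delta/96$. A greedy policy plays $+1$. A Boltzmann policy of temperature at most $c\gamma\Delta$ does so with probability at least $1-\epsilon_0$, if $c$ is small enough. The negative case is symmetric, so $z$ is an $\epsilon_0$-equilibrium. ∎

## B Lemmas

**Lemma 7 (Bootstrapping identity).** *Equation (1) holds for every function $v$ on cells.*

*Proof.* We have $\mathbb Er_0=\mathbb E[Q^\pi(x_0,a)-\gamma V^\pi(x_1)]$. For $t\ge1$, we have $\mathbb Er_t=\mathbb E[V^\pi(x_t)-\gamma V^\pi(x_{t+1})]$. Substituting into the definition of $y$ gives
$$y(s,a)=\mathbb EQ^\pi(x_0,a)+\gamma(1-\lambda)\sum_{t\ge1}(\gamma\lambda)^{t-1}\mathbb E\big[v(s_t)-V^\pi(x_t)\big],$$
which is (1). ∎

**Lemma 8 (Estimation).** *For an $\eta$-soft $\pi$, a learner can estimate $\bar q_\pi$, the surrogate rewards and the discounted surrogate transition probabilities to entrywise accuracy $\xi$, with probability $1-\delta$. The cost is polynomial in the parameters of Theorem 1.*

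*Proof.* For each visit to $(s,a)$, record the remaining undiscounted return, the immediate reward, and the indicator that the episode continues into each cell. Sum each record over the visits in one episode. Its expectation, divided by the expected number of visits, is the corresponding quantity to be estimated.

The denominator is $H\mu_\pi(s)\pi(a\mid s)\ge\rho\eta/A$, and each ratio is at most $H$ in absolute value. Each sum is bounded by the square of the geometric episode length, so its second moment is at most $24H^4$. Apply median-of-means estimation to the numerators and denominators. ∎

The next lemma converts a policy into a mixed profile of the game. It lets us apply (G2), which strengthens an earlier query bound of Babichenko [1], despite the exploration noise.

**Lemma 9 (Polling).** *For every tolerance $\sigma\in(0,1)$ there is a constant $J$ with the following property. From $J$ actions at each cell $D_j$ on whose player $i$ depends, one can compute a sign $g_i$ with at most $2J$ payoff queries. Let $G_i=\mathbb E_\pi g_i$. Suppose that*
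$$\pi(\operatorname{sign}G_i\mid D_i)\ge7/8\quad\text{whenever }|G_i|\ge1-\sigma.$$
*Then an $\epsilon_0$-equilibrium can be computed from $\pi$ in polynomial time, without payoff queries.*

*Proof.* Take $J=J_1J_2$, with $J_1$ odd. Split each player's actions into $J_2$ groups of size $J_1$, and take the majority in each group. Under $\pi$, this gives $J_2$ independent samples from a mixed profile $z$ that is computable from $\pi$. Choose $J_1$ so that an action of probability at least $7/8$ wins the majority with probability at least $1-\epsilon_0$.

Let $g_i$ be the sign of player $i$'s average payoff difference over the samples, with ties resolved as $+1$. By Hoeffding's inequality, a large enough constant $J_2$ ensures that $|\alpha_i(z)|>\epsilon_0$ implies $G_i\operatorname{sign}\alpha_i(z)\ge1-\sigma$. By the hypothesis, $z$ then gives the better action probability at least $1-\epsilon_0$. So $z$ is an $\epsilon_0$-equilibrium. ∎

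The last lemma is an approximate version of Van Roy's bound [27]. It is used only for motivation.

**Lemma 10 (Residual and performance).** *A Q-learning pair of residual $\varepsilon$ satisfies*
$$(1-\gamma)\big(V^*(\nu)-V^\pi(\nu)\big)\le\Delta_*+2\varepsilon+\eta\,\Gamma,$$
*where $\Gamma=\max_{s,a}\big(v(s)-q(s,a)\big)$.*

*Proof.* The surrogate Bellman operator is a $\gamma$-contraction. With $q^\circ$ from Appendix A.4, this gives $\|q-q^\circ\|_\infty\le H(\varepsilon+(1+\gamma)\Delta_*/2)$. Adding the error $\Delta_*/2$ of $q^\circ$ yields
$$V^*(\nu)\le\mathbb E_\nu v(s_0)+H(\varepsilon+\Delta_*).$$
Telescoping along a trajectory of $\pi$ yields
$$V^\pi(\nu)-\mathbb E_\nu v(s_0)=H\sum_{s,a}\mu_\pi(s)\pi(a\mid s)\big(y(s,a)-v(s)\big)\ge-H(\varepsilon+\eta\Gamma).$$
Subtracting proves the claim. ∎
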